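# On the Minimax Sample Complexity of Off-Policy Evaluation with Dependent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation estimates the value of a target policy from paths generated by a behavior policy. Karabag and Topcu (2023) bounded the number of paths that the model-based and importance sampling estimators need when the behavior policy is known and each path ends with probability $1-\gamma$ per step. We determine how far such bounds can be improved in the number of states and the accuracy. Suppose that the occupancy ratio of the two policies is bounded and that their action probabilities have ratio at most $\kappa$. With $S$ states and $N$ paths, we show that the minimax error is, up to logarithmic factors,

$$\frac1{\sqrt N}+\frac{\min(S,N)^{\theta}}{N},\qquad \theta=\frac{\ln\kappa}{\ln(\kappa/\gamma)} .$$

Without a bound on the action ratio, the power $m^\theta$ is replaced by $m\exp(-\sqrt{2\ln(1/\gamma)\ln m})$. The lower bound uses two actions and a deterministic target policy. One estimator attains it for all $\kappa$. Both vanilla estimators can miss the optimal rate by a polynomial factor, and so can every estimator that receives independent transitions in place of paths.

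## 1 Introduction

In off-policy evaluation, a learner receives paths of a Markov decision process (MDP) generated under a *behavior policy* and estimates the value of a different *target policy*. There are two elementary methods. The model-based method evaluates the target policy in a fitted MDP. It can combine pieces of different paths, but it needs data at nearly all relevant states. Importance sampling reweights whole paths. It is indifferent to the number of states, but its weights grow geometrically along a path.

Karabag and Topcu (2023) analyzed both methods for paths of mean length $H=1/(1-\gamma)$, without assuming independent transitions. If the occupancy measures have ratio at most $C$, the main term of their model-based bound for accuracy $\varepsilon$ is $\tilde O(CS^2AH^3/\varepsilon^2)$ paths, where $A$ is the number of actions (their Theorem 4.1 with $\beta=1/2$). If the action probabilities have ratio at most $\kappa$, their importance sampling bound is $\kappa^{O(H)}$ at fixed accuracy.

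We ask what is possible when both conditions hold. One might expect the answer to be the better of a bound linear in $S$ and a bound free of $S$. It can be polynomially smaller than both. For fixed $\gamma$, $\kappa$ and $C>1$, the necessary and sufficient number of paths is

$$\tilde\Theta\left(\frac1{\varepsilon^2}+\min\left\{\frac{S^{\theta}}{\varepsilon},\ \varepsilon^{-1/(1-\theta)}\right\}\right). \tag{1}$$

Our results are the following.

1. We prove a lower bound for all estimators, valid for every $S,N\ge3$ and every $\kappa\in[1,\infty]$.
2. We give an estimator that matches it up to logarithmic factors. The estimator does not use $C$, $\kappa$ or $S$, and its guarantee needs no lower bound on reach probabilities.
3. We separate the optimal rate polynomially from the rates of the two vanilla estimators, and from the best rate achievable with independent transitions.

The results are sharp in $S$, $N$ and $\kappa$. We do not determine the optimal polynomial factors in $H$ and $C$, or the powers of the logarithm.

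Section 2 fixes notation and Section 3 states the problem. Section 4 contains the lower bounds and Section 5 the matching estimator. Section 6 discusses earlier work. Full proofs follow the references.

## 2 Preliminaries

An MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, transition probabilities $P(s,a,s')$, rewards $r(s,a)\in[0,1]$ and an initial state $s_0$. There is also a final state $s_\circ\notin\mathcal S$, at which a path ends. We assume $P(s,a,s_\circ)=1-\gamma$ for all $s$ and $a$, with $0<\gamma<1$. We write $H=1/(1-\gamma)$ and $g=\ln(1/\gamma)\ge 1/H$.

The behavior policy $\pi^{\rm b}$ and the target policy $\pi^{\rm t}$ are stationary. Their occupancy measures $x^{\rm b}(s,a)$ and $x^{\rm t}(s,a)$ are the expected numbers of times that a path takes action $a$ at $s$. For either policy, put $x(s)=\sum_a x(s,a)$, so that $\sum_s x(s)=H$. With $r^{\rm t}(s)=\sum_a\pi^{\rm t}(s,a)r(s,a)$, the value of the target policy is

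$$V=\sum_s x^{\rm t}(s)\,r^{\rm t}(s)\in[0,H].$$

We use two standard facts.

* **Chernoff's bound.** If $X$ is a sum of independent Bernoulli variables, then $\Pr(X<\mathbb EX/2)\le e^{-\mathbb EX/8}$.
* **Le Cam's bound** (see Tsybakov 2009, Chapter 2). Take two priors over instances, with $V$ equal to $v$ under one and $v+\Delta$ under the other. Suppose the two resulting laws of the data are within total variation distance $1/2$. Then every estimator errs by at least $\Delta/2$ with probability at least $1/4$ on some instance. Its expected error there is at least $\Delta/8$.

## 3 Off-Policy Evaluation Problem

The learner observes $N$ independent paths generated under $\pi^{\rm b}$. As in Karabag and Topcu (2023), it knows both policies, the rewards and $\gamma$, but not $P$. For $C>1$ and $\kappa\in[1,\infty]$, we impose two conditions on all pairs $(s,a)$.

* **(A1)** $x^{\rm t}(s,a)\le C\,x^{\rm b}(s,a)$.
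* **(A2)** The ratio $\varrho(s,a)=\pi^{\rm t}(s,a)/\pi^{\rm b}(s,a)$ is finite and at most $\kappa$, with $0/0=0$.

The minimax error is

$$R(N,S)=\inf_{\hat V}\ \sup\ \mathbb E|\hat V-V|,$$

where the supremum is over MDPs with $|\mathcal S|\le S$ and pairs of policies satisfying (A1) and (A2). Throughout, $S,N\ge3$, and

$$m=\min(S,N),\qquad \eta=\max(\gamma,1/C)<1 .$$

### 3.1 Vanilla Estimators

The *vanilla model-based estimator* returns the value of $\pi^{\rm t}$ in a fitted model. In that model, $\hat P(s,a,s')$ is $\gamma$ times the frequency of $s'$ among the observed non-final successors of $(s,a)$. A pair with no such successor is given a self-loop. *Vanilla importance sampling* averages, over the paths, the total reward multiplied by the product of the ratios $\varrho$ along the path.

### 3.2 The Effective Number of States

Define

$$\kappa_\ell=\min(\kappa,\gamma^{-\ell}),\qquad \Pi_k=\prod_{\ell=1}^k\kappa_\ell,\qquad L=\min\{k\ge1:\gamma^{-k}\Pi_k\ge m\},\qquad \Psi=m\gamma^{L}.$$

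Since $\Pi_k\ge1$, we have $L\le 1+H\ln m$.

The motivation is as follows. Suppose that $m$ states each appear in the data about once. The target policy can then spend mass of order $m/N$ on them. Logged paths rarely meet in this region, so the learner can follow the target policy only along a single logged path. After $\ell$ steps the target mass has decayed by $\gamma^\ell$, and the two conditions allow an action ratio of $\kappa_\ell$. A logged path therefore survives and imitates the target for $k$ steps with probability $\gamma^k/\Pi_k$. Among $m$ paths, this happens up to depth about $L$. The target mass beyond that depth is of order $\Psi/N$.

For fixed $\gamma$ and $\kappa$,

$$\Psi\asymp m^{\theta}\quad(\kappa<\infty),\qquad \Psi\asymp m\,e^{-\sqrt{2g\ln m}}\quad(\kappa=\infty). \tag{2}$$

Indeed, for finite $\kappa$ we have $\Pi_k\asymp\kappa^k$. Hence $(\kappa/\gamma)^L\asymp m$, and $\gamma=(\kappa/\gamma)^{\theta-1}$ gives the first claim. For $\kappa=\infty$ we have $\gamma^{-k}\Pi_k=e^{g(k^2+3k)/2}$, so $L$ is within $3/2$ of $\sqrt{2\ln m/g}$.

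## 4 Lower Bounds for Off-Policy Evaluation

In this section we show that no estimator can recover the mass $\Psi/N$.

**Theorem 4.1.** *For all $\gamma\in(0,1)$, $C>1$ and $\kappa\in[1,\infty]$,*

$$R(N,S)\ \ge\ \max\left\{\frac{\gamma H}{24\sqrt N},\ \ \frac{\gamma^2(1-\eta)}{128\,(L+1)^2}\cdot\frac{\Psi}{N}\right\}.$$

*The bound holds already for two actions and a deterministic target policy.*

Appendix A contains the proof.

The exponent $\theta$ does not depend on $C$, so it persists when the occupancy ratio is arbitrarily close to one. The second term matters only when $\gamma\kappa>1$, that is, when $\theta>1/2$. For finite $\kappa$, it then takes over at about $S=N^{1/(2\theta)}$.

**Proof sketch for Theorem 4.1.** We hide one bit in each of many chains, as a product of signs. The bit can be read only from a chain in which every link has been observed.

Assume $\kappa\ge1/\gamma$, so that $1/\eta\le\min(\kappa,C)$. Choose integers $M,D\ge1$ and a number $q>0$ with

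$$2M(D+1)q\le\gamma(1-\eta). \tag{3}$$

The states are $s_0$, a sink $z$, and the *chain states* $(u,\ell,\chi)$. Here $u\in\{1,\dots,M\}$ is the chain, $\ell\in\{1,\dots,D+1\}$ is the level, and $\chi\in\{\pm1\}$ is the lane. The reward is $1$ at the states $(u,D+1,+1)$ and $0$ elsewhere.

There are two actions, and the target policy always takes action 1. The behavior policy takes action 1 with probability $\eta$ at $s_0$, probability $1/\kappa_\ell$ at level $\ell$, and probability $1$ at $z$.

The unknown parameters are signs $\sigma_{u,\ell}\in\{\pm1\}$ for $\ell\le D$. Every pair moves to $s_\circ$ with probability $1-\gamma$, and any further probability not listed below goes to $z$.

* Action 1 at $s_0$ leads to each state $(u,1,+1)$ with probability $\gamma q$.
* Action 2 at $s_0$ leads to each state $(u,\ell,\chi)$ with probability $p(\ell,\chi)/(1-\eta)$, where
$$p(1,+1)=q(1-\eta\gamma),\qquad p(1,-1)=q,\qquad p(\ell+1,\chi)=q(1-\gamma/\kappa_\ell).$$
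* For $\ell\le D$, action 1 at $(u,\ell,\chi)$ leads to $(u,\ell+1,\chi\sigma_{u,\ell})$ with probability $\gamma$. We say that such a transition *crosses link* $(u,\ell)$.

Condition (3) makes these valid transition probabilities. For $\zeta\in\{\pm1\}$, let $\nu_\zeta$ be the uniform prior on sign arrays that satisfy $\prod_\ell\sigma_{u,\ell}=\zeta$ for every $u$.

**Lemma 4.2.** *For every $\sigma$, conditions (A1) and (A2) hold, and $x^{\rm b}(s)=q$ at every chain state. The value is $Mq\gamma^{D+1}$ under $\nu_{+1}$ and $0$ under $\nu_{-1}$.*

The learner may assemble a chain from pieces of several paths. The next lemma accounts for all such assemblies. It also treats *independent transitions*, meaning i.i.d. triples with $(s,a)\sim x^{\rm b}/H$ and $s'\sim P(s,a,\cdot)$.

**Lemma 4.3.** *For $N$ paths, the total variation distance between the laws of the data under $\nu_{+1}$ and $\nu_{-1}$ is at most*

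$$2MNq\,(1+2Nq)^{D-1}\,\gamma^D/\Pi_D .$$

*For $\lfloor HN\rfloor$ independent transitions, it is at most $M(2Nq)^D$.*

We take $D=L$, $M$ of order $m/L$, and $q$ of order $1/(NL)$. Assembling pieces then gains only a constant factor, and the two priors cannot be distinguished reliably.

**Comparison with the vanilla estimators.** The two vanilla methods obey stronger lower bounds than Theorem 4.1.

**Proposition 4.4.** *Let $\kappa\ge1/\gamma$.*

*(a) If $S\ge4$, the worst-case expected error of the vanilla model-based estimator is at least $c(\gamma,C)\,m/N$.*

*(b) If $\kappa\le C$, vanilla importance sampling has expected error at least $c(\gamma)N^{\theta-1}$ on an MDP with one state.*

*Both constants are positive.*

**Comparison with independent samples.** Karabag and Topcu (2023) find that dependence does not change the order of their bounds. For optimal estimators it does change the order, in favor of the dependent samples. Note that $N$ paths contain $HN$ transitions on average.

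**Proposition 4.5.** *Fix $\gamma$, $C>1$ and $\kappa\ge1/\gamma$. Every estimator based on $\lfloor HN\rfloor$ independent transitions has worst-case expected error at least $m^{1-o(1)}/N$ as $m\to\infty$.*

Both propositions are proved in Appendix B.

## 5 Beyond the Vanilla Estimators

An optimal estimator should pool paths where they meet and follow a single path where they do not. The marginalized importance sampling recursion of Xie, Ma and Wang (2019) does this for paths that visit a state at the same time step. Condition (A1), however, allows the two policies to visit a state at different times. We therefore run that recursion on paths that have been shifted in time.

Let $T=\lceil H\ln(HN)\rceil$ and $n=\lfloor N/(2T)\rfloor$. If $n=0$, output $0$. Otherwise, assign each offset in $\{-(T-1),\dots,T-1\}$ to $n$ paths, by index, and discard the remaining paths. Let $d_i$ be the offset of path $i$.

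In *round* $h\in\{0,\dots,T-1\}$, path $i$ is at its own time $h+d_i$, provided that this is nonnegative. Let $I_h(s)$ be the set of paths at $s\in\mathcal S$ in round $h$, and let $n_h(s)=|I_h(s)|$. Start with $\hat\mu_0$ equal to the unit mass at $s_0$, and set

$$\hat\mu_{h+1}(s')=\sum_{s:\,n_h(s)>0}\frac{\hat\mu_h(s)}{n_h(s)}\sum_{i\in I_h(s)}\varrho\big(s,a^i_{h+d_i}\big)\,\mathbf 1\big\{s^i_{h+d_i+1}=s'\big\}.$$

The *staggered estimator* is

$$\hat V=\min\Big\{H,\ \sum_{h<T}\sum_{s}\hat\mu_h(s)\,r^{\rm t}(s)\Big\}.$$

Mass reaches a state only when some path carries it there. Hence

$$\hat\mu_h(s)>0\quad\Longrightarrow\quad n_h(s)\ge1, \tag{4}$$

and the recursion never meets a state without data. Each logged transition is used at most once.

**Theorem 5.1.** *Under (A1) and (A2), the staggered estimator satisfies*

$$\mathbb E|\hat V-V|\ \le\ 400\,C\,T^{5/2}\ln N\left(\frac1{\sqrt N}+\frac{\Psi}{\gamma N}\right).$$

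**Corollary 5.2.** *Fix $\gamma$ and $C>1$. Uniformly in $\kappa$ and $S$, and up to powers of $\ln N$,*

$$R(N,S)=\tilde\Theta\big(N^{-1/2}+\Psi/N\big).$$

*For fixed finite $\kappa$ and sufficiently small $\varepsilon$, the number of paths needed for expected error $\varepsilon$ is given by (1), up to powers of $\ln(1/\varepsilon)$.*

Appendix C proves both statements. As usual, the median of $O(\log(1/\delta))$ independent runs converts the guarantee into one that holds with probability $1-\delta$.

As an example, take $\kappa=C=\gamma^{-2}$, so that $\theta=2/3$, and let $S=\lceil N^{3/4}\rceil$.

| Method | Worst-case error |
|---|---|
| Vanilla model-based | $\Omega(N^{-1/4})$ |
| Any estimator using independent transitions | at least $N^{-1/4-o(1)}$ |
| Vanilla importance sampling | $\Omega(N^{-1/3})$ |
| Staggered estimator | $\tilde\Theta(N^{-1/2})$ |

**Proof sketch for Theorem 5.1.** Rare sequences of actions can make the variance of the recursion very large. We therefore expand the estimate over the routes that the target policy can take. We control most routes by a covariance bound and the remaining ones by their total probability.

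Assume $n\ge1$, and define the deterministic quantities

$$\lambda(s)=n\sum_{j<T}\Pr\nolimits^{\rm b}(s_j=s),\qquad \bar n(s)=\max\Big\{1,\frac{\lambda(s)}{24\ln N}\Big\},\qquad w=\frac{100\,CT\ln N}{N}.$$

**Lemma 5.3.** *We have $Cx^{\rm b}(s)\le w\,\bar n(s)$ for all $s$. With probability at least $1-1/N$, for all $h<T$ and all $s$, either $n_h(s)=0$ or $n_h(s)\ge\bar n(s)$.*

A *move* is a pair $v=(a,s')\in\mathcal A\times\mathcal S$. Its target probability at $s$ is $K(s,v)=\pi^{\rm t}(s,a)P(s,a,s')$. Following the fictitious-estimator device of Xie, Ma and Wang (2019), put

$$\tilde K_h(s,v)=\begin{cases}\dfrac{\varrho(s,a)}{n_h(s)}\,\#\{i\in I_h(s):i\text{ makes move }v\text{ in round }h\}&\text{if }n_h(s)\ge\bar n(s),\\[2mm] K(s,v)&\text{otherwise.}\end{cases}$$

Let $\Omega_h$ be the set of *routes* $\omega=(s_0,a_0,\dots,s_h)$ with all states in $\mathcal S$. Writing $v_j=(a_j,s_{j+1})$, define

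$$Q(\omega)=\prod_{j<h}K(s_j,v_j),\qquad \tilde Q(\omega)=\prod_{j<h}\tilde K_j(s_j,v_j),\qquad J(\omega)=\prod_{j<h}\Big(1+\frac{(\varrho(s_j,a_j)-1)_+}{\bar n(s_j)}\Big).$$

The factor $J$ is the part of the importance weight that pooling does not remove.

**Lemma 5.4.** *For every $h<T$ and $\omega\in\Omega_h$, we have $\mathbb E\tilde Q(\omega)=Q(\omega)$ and*

$$\sum_{\omega'\in\Omega_h}\operatorname{Cov}\big(\tilde Q(\omega),\tilde Q(\omega')\big)_+\ \le\ h\,w\,Q(\omega)J(\omega).$$

This bound concerns positive parts, so it remains valid on any subset of routes. To choose the subset, define

$$y(s,a)=\frac{\varrho(s,a)}{\bar n(s)},\qquad Y(\omega)=\sum_{i=1}^h\gamma^{-i}\,y(s_{h-i},a_{h-i}).$$

**Lemma 5.5.** *For every $h$, we have $\sum_{\omega\in\Omega_h}Q(\omega)Y(\omega)\le mw$. If $Y(\omega)\le\gamma^{-L}$, then*

$$J(\omega)\le e+e\,(1+m\gamma^{2L-2})\,Y(\omega).$$

Routes with $Y>\gamma^{-L}$ thus have total probability at most $w\Psi$. On the other routes, the two lemmas give a standard deviation of order $\sqrt T\,w(\sqrt N+\Psi/\gamma)$.

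## 6 Related Work

Sharp leading terms for tabular and linear off-policy evaluation are known once the sample is large relative to the dimension or to the inverse of the smallest occupancy (Duan, Jia and Wang 2020; Yin and Wang 2020). Xie, Ma and Wang (2019) introduced the recursion and the fictitious estimator that we use. Their finite-horizon guarantee needs coverage at each time step and a sample size exceeding the inverse of the smallest state probability. We add the time shifts and the analysis over routes, which apply when most states are seen once or never. Zhao and Qin (2026) need only coverage of the target and allow an unknown behavior policy. Their finite-horizon bound of $\tilde O(CH^6d/\varepsilon^2)$ paths has $d=SA$ for tabular features. We know of no earlier result that identifies a fractional power of $S$ as the minimax dependence for this problem.

The exponent $1-\theta$ has appeared as a power of the *sample size*. Hu and Wager (2023) and Mehrabi and Wager (2024) study long-run average rewards with bounded action ratios and no bound on the occupancy ratio. Their rate for MDPs becomes $N^{\theta-1}$ when $\theta>1/2$ and the mixing time is identified with $1/g$. Theorem 4.1 shows that, in our setting, a bounded occupancy ratio does not remove this obstruction. It confines the obstruction to rarely visited states, and the exponent moves onto $S$.

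Foster et al. (2022) and Jia et al. (2024) prove lower bounds under concentrability and value realizability by hiding structure in large state spaces. Our use of extra behavior mass to cover the hard states follows that line of work, and hiding a bit in a product of signs is the standard secret-sharing device. Jia et al. show that trajectories do not improve their worst case, where the number of states is unrestricted. At a given number of states and a fixed discount factor, Proposition 4.5 and Theorem 5.1 show a polynomial improvement.

Thomas and Brunskill (2016) blend model-based and importance sampling estimates by time step. Closer to our estimator in spirit, Mou and Qian (2024) show that on-policy temporal difference learning competes with estimators that pool on well-covered states and use rollouts elsewhere. No importance weights arise in their setting. For bandits, Ma et al. (2022) quantify the benefit of knowing the behavior policy.

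## 7 Conclusion

With a known behavior policy and bounded occupancy ratio, the minimax error of evaluation from paths depends on the state space through the effective size $\Psi$. For bounded action ratios, $\Psi$ is a fractional power of the number of states. The rate is attained by an estimator that uses the dependence within paths, and no estimator improves on it by more than logarithmic factors at fixed $\gamma$ and $C$. The sharp polynomial dependence on $H$ and $C$ remains open.

# Supplementary Material

## A Proof of Theorem 4.1

**Proof of Lemma 4.2.** All action ratios are at most $\kappa$, which gives (A2).

The behavior occupancy of $(u,1,+1)$ is $\eta\gamma q+p(1,+1)=q$, and that of $(u,1,-1)$ is $q$. A state at level $\ell+1$ has exactly one predecessor at level $\ell$. By induction, its occupancy is $q\gamma/\kappa_\ell+q(1-\gamma/\kappa_\ell)=q$.

It suffices to check (A1) for action 1. At a state $s$ of level $\ell$,

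$$x^{\rm t}(s,1)\le\gamma^\ell q\le q/\kappa_\ell=x^{\rm b}(s,1).$$

At $s_0$ the ratio is $1/\eta\le C$. At the sink, $x^{\rm t}(z,1)\le H-1=\gamma H$, while (3) gives

$$x^{\rm b}(z,1)=\gamma H-2M(D+1)q\ge\eta\gamma H .$$

Finally, the target policy reaches the last level of chain $u$ with probability $q\gamma^{D+1}$. It does so in lane $\prod_\ell\sigma_{u,\ell}=\zeta$, which gives the two values. ∎

**Proof of Lemma 4.3.** Define the *skeleton* of a path by erasing the lane of every chain state except the first one visited. Define the skeleton of an independent transition by erasing the lane of its successor if it crosses a link.

In both cases the law of the skeleton does not depend on $\sigma$. For paths, this holds because the entry law does not involve $\sigma$ and the later probabilities do not involve the lane. For independent transitions, it holds because $x^{\rm b}$ does not depend on $\sigma$, by Lemma 4.2.

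The skeleton determines which links are crossed. The full data are a function of the skeleton and the signs of those links. If no chain has all $D$ links crossed, these signs are independent and uniform under both priors. The total variation distance is therefore at most $M$ times the probability that all links of a given chain $u$ are crossed.

*Paths.* The links of $u$ crossed by one path form an interval. Suppose all links are crossed. Take a path that crosses link 1 and follow it as far as it goes. Then take a path that crosses the next link, and repeat. This partitions $\{1,\dots,D\}$ into some number $k$ of intervals, crossed by $k$ distinct paths.

A given path visits a given level of $u$ with probability $2q$. It therefore crosses every link of an interval $I$ with probability $2q\prod_{\ell\in I}\gamma/\kappa_\ell$. Since the paths are independent, a union bound over partitions and paths bounds the probability by

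$$\sum_{k=1}^D\binom{D-1}{k-1}(2Nq)^k\,\frac{\gamma^D}{\Pi_D}=2Nq(1+2Nq)^{D-1}\frac{\gamma^D}{\Pi_D}.$$

*Independent transitions.* One sample crosses a given link with probability at most $2q/H$. The $D$ links need distinct samples, so the probability is at most $(HN)^D(2q/H)^D=(2Nq)^D$. ∎

**Proof of Theorem 4.1.** For the first term, let both policies always take action 1. From $s_0$, move with probability $\gamma(1\pm\delta)/2$ to a self-looping state with reward 1. With the remaining non-final probability, move to a self-looping state with reward 0. The two values differ by $\gamma H\delta$.

Take $\delta=1/(3\sqrt N)$. The Kullback–Leibler divergence between the laws of the data is at most

$$N\delta\ln\frac{1+\delta}{1-\delta}\le3N\delta^2=\frac13 .$$

By Pinsker's inequality, the total variation distance is below $1/2$. Le Cam's bound gives $R(N,S)\ge\gamma H/(24\sqrt N)$.

In two cases the second term is smaller than the first.

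* If $\kappa<1/\gamma$, then $m\le\gamma^{-L}\Pi_L\le\gamma^{-2L}$, so $\Psi\le\sqrt m\le\sqrt N$.
* If $m<4(L+1)$, then $\Psi/(L+1)^2\le2$.

Otherwise, use the construction of Section 4 with

$$D=L,\qquad M=\Big\lfloor\frac{m-2}{2(D+1)}\Big\rfloor\ge\frac{m}{8(D+1)},\qquad q=\frac{\gamma(1-\eta)}{2N(D+1)} .$$

It has $2M(D+1)+2\le S$ states, and (3) holds because $m\le N$. We have $2Nq\le1/(D+1)$, and $\gamma^D/\Pi_D\le1/m$ by the definition of $L$. Lemma 4.3 bounds the total variation distance by

$$\frac{eM}{(D+1)m}\le\frac{e}{2(D+1)^2}<\frac12 .$$

By Lemma 4.2 and Le Cam's bound,

$$R(N,S)\ge\frac{Mq\gamma^{L+1}}8\ge\frac{\gamma^2(1-\eta)}{128(L+1)^2}\cdot\frac{m\gamma^L}{N}. \qquad∎$$

## B Proofs of Propositions 4.4 and 4.5

**Proof of Proposition 4.4.** (a) Take $s_0$, one common state, one goal state, and $M=\min(S-3,N)\ge m/4$ rare states. From $s_0$, move to each rare state with probability $\gamma/N$, and to the common state with the remaining non-final probability. Under both actions, the rare and common states move to the goal with probability $\gamma$. The goal loops to itself and has reward 1. All other rewards are 0, so $V=\gamma^2H$.

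Both policies take action 1, except that at rare states the behavior policy takes action 2 with probability $1-\eta$. The state occupancies of the two policies coincide, so (A1) and (A2) hold.

Let $F$ count the rare states that are visited exactly once, with action 2. In the fitted model, the target policy enters each of them with probability at least $\gamma/N$ and then earns nothing. The goal cannot be reached before time 2, so the estimate is at most $\gamma^2H(1-F/N)$. The claim follows from

$$\mathbb EF=M\gamma(1-\eta)(1-\gamma/N)^{N-1}\ge M\gamma(1-\eta)/e .$$

(b) Take one state with two self-looping actions and reward 1, so that $V=H$. The target policy always takes action 1, and the behavior policy takes it with probability $1/\kappa$. Condition (A1) holds since $\kappa\le C$. A path with $\tau$ actions contributes $\tau\kappa^\tau$ if all of them equal 1, and contributes 0 otherwise.

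Let $k\ge1$ be the least integer with $(\gamma/\kappa)^k\le1/(2N)$. A path has $\tau>k$ and a nonzero contribution with probability at most $(\gamma/\kappa)^k$. With probability at least $1/2$, there is no such path. Conditioned on this event, the mean of the estimate is at most

$$\frac{\mathbb E^{\rm t}[\tau\mathbf 1\{\tau\le k\}]}{1-(\gamma/\kappa)^k}\le\frac{H(1-\gamma^k)}{1-(\gamma/\kappa)^k}\le H-H\gamma^k(1-1/\kappa)\le H-\gamma^k .$$

By the minimality of $k$, we have $\gamma^{k-1}=(\gamma/\kappa)^{(k-1)(1-\theta)}\ge(2N)^{\theta-1}$. The expected error is thus at least $\gamma(2N)^{\theta-1}/2$. ∎

**Proof of Proposition 4.5.** For large $m$, use the construction of Section 4 with

$$D=\Big\lceil\sqrt{\ln m/g}\,\Big\rceil,\qquad M=\Big\lfloor\frac{m-2}{2(D+1)}\Big\rfloor,\qquad q=\frac{\gamma(1-\eta)\,m^{-1/D}}{2N}.$$

Condition (3) holds. By Lemma 4.3, the total variation distance is at most $M/m\le1/4$. The values differ by $Mq\gamma^{D+1}$. Since $m^{-1/D}\gamma^D\ge\gamma e^{-2\sqrt{g\ln m}}$, this gap is $m^{1-o(1)}/N$. Le Cam's bound completes the proof. ∎

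## C Proofs of Theorem 5.1 and Corollary 5.2

The definitions of $T$ and $w$ give $T\ge H$, $H\gamma^T\le1/N$ and $Nw\ge100\,CH$. When $n\ge1$, we also have $n\ge N/(4T)$ and $T\le N$.

**Proof of Lemma 5.3.** Times $j\ge T$ contribute at most $H\gamma^T\le1/n$ to $x^{\rm b}(s)$. Hence

$$n\,x^{\rm b}(s)\le\lambda(s)+1\le25\ln N\cdot\bar n(s),$$

which gives the first claim.

In any round $h<T$, each time $j\in\{0,\dots,T-1\}$ is the current time of $n$ paths, namely those with offset $j-h$. So $n_h(s)$ is a sum of independent Bernoulli variables with mean at least $\lambda(s)$.

If $\lambda(s)\le24\ln N$, then $\bar n(s)=1$ and there is nothing to prove. Otherwise $\bar n(s)\le\lambda(s)/2$, and Chernoff's bound gives $\Pr(n_h(s)<\bar n(s))\le N^{-3}$. There are at most $N$ such states, because $\sum_s\lambda(s)\le nT\le N$. A union bound over these states and the $T\le N$ rounds finishes the proof. ∎

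Combining (A1) with Lemma 5.3, we get for all $s$ and $a$

$$\frac{x^{\rm t}(s)\,\varrho(s,a)}{\bar n(s)}\ \le\ \frac{C\,x^{\rm b}(s)}{\bar n(s)}\ \le\ w. \tag{5}$$

**Proof of Lemma 5.4.** Let $\mathcal F_h$ be generated by all paths up to and including their states in round $h$. The counts $n_h(s)$ and the variables $\tilde Q(\omega)$ for $\omega\in\Omega_h$ are $\mathcal F_h$-measurable. Given $\mathcal F_h$, the paths make their next transitions independently, according to $\pi^{\rm b}$ and $P$. Therefore $\mathbb E[\tilde K_h(s,v)\mid\mathcal F_h]=K(s,v)$, and $\mathbb E\tilde Q=Q$ follows by induction.

Write $c(\omega,\omega')=\operatorname{Cov}(\tilde Q(\omega),\tilde Q(\omega'))_+$ and $U(\omega)=\sum_{\omega'\in\Omega_h}c(\omega,\omega')$. We prove $U(\omega)\le hwQ(\omega)J(\omega)$ by induction on $h$. For $h=0$ both sides vanish.

Let $\omega,\omega'\in\Omega_h$ end at $s$ and $s'$. Let $v,v'$ be moves, let $a$ be the action of $v$, and abbreviate $\varrho=\varrho(s,a)$. Set $\alpha=1/n_h(s)$ if $s=s'$ and $n_h(s)\ge\bar n(s)$, and set $\alpha=0$ otherwise. Separating pairs of distinct paths from pairs of equal paths gives

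$$\mathbb E\big[\tilde K_h(s,v)\tilde K_h(s',v')\mid\mathcal F_h\big]=K(s,v)\Big[(1-\alpha)K(s',v')+\alpha\varrho\,\mathbf 1\{v'=v\}\Big].$$

Put $B=\mathbb E[\tilde Q(\omega)\tilde Q(\omega')]$. Since $\tilde Q\ge0$, we can write $\mathbb E[\tilde Q(\omega)\tilde Q(\omega')\alpha]=\bar\alpha B$ for a number $\bar\alpha\in[0,1/\bar n(s)]$. This number depends only on $(\omega,\omega')$, and we take it to be $0$ when $s\ne s'$. For the extended routes $\omega v$ and $\omega'v'$, we obtain

$$\mathbb E\big[\tilde Q(\omega v)\tilde Q(\omega'v')\big]=B\,K(s,v)\Big[(1-\bar\alpha)K(s',v')+\bar\alpha\varrho\,\mathbf 1\{v'=v\}\Big].$$

Now use $B\le Q(\omega)Q(\omega')+c(\omega,\omega')$ and subtract $Q(\omega v)Q(\omega'v')$. The covariance of the extended routes is at most

$$K(s,v)\Big(c(\omega,\omega')\big[(1-\bar\alpha)K(s',v')+\bar\alpha\varrho\,\mathbf 1\{v'=v\}\big]+Q(\omega)Q(\omega')\,\bar\alpha\varrho\,\mathbf 1\{v'=v\}\Big).$$

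This expression is nonnegative, so it also bounds $c(\omega v,\omega'v')$. We sum it over $v'$ and $\omega'$.

The sum of the square bracket over $v'$ is at most $1+(\varrho-1)_+/\bar n(s)$. In the last term, only routes $\omega'$ ending at $s$ contribute, and their total probability is at most $x^{\rm t}(s)$. By (5), we have $\sum_{\omega'}Q(\omega')\bar\alpha\varrho\le w$. Hence

$$U(\omega v)\le K(s,v)\left[\Big(1+\frac{(\varrho-1)_+}{\bar n(s)}\Big)U(\omega)+wQ(\omega)\right]\le(h+1)\,w\,Q(\omega v)J(\omega v),$$

where the last step uses the induction hypothesis and $J\ge1$. ∎

**Proof of Lemma 5.5.** Given its state and action at time $h-i$, a target path is still in $\mathcal S$ at time $h$ with probability exactly $\gamma^i$. This cancels the factor $\gamma^{-i}$ in $Y$. Using (5),

$$\sum_{\omega\in\Omega_h}Q(\omega)Y(\omega)\le\sum_{s,a}x^{\rm t}(s,a)\,y(s,a)\le\sum_s\frac{Cx^{\rm b}(s)}{\bar n(s)}\le\min(Sw,CH)\le mw .$$

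For the second claim, let $k\in\{1,\dots,L\}$ be the least integer with $Y(\omega)\le\gamma^{-k}$. Write $y_i=y(s_{h-i},a_{h-i})$ and $c_i=\gamma^{k-i}y_i$, so that $\sum_ic_i\le1$.

The factor of $J(\omega)$ at time $h-i$ is at most $\min(\kappa,1+y_i)$. For $i\ge k$, this is at most $1+c_i$. For $i<k$, it is at most $(1+c_i)\kappa_{k-i}$. Multiplying the factors gives

$$J(\omega)\le e\,\Pi_{k-1}.$$

If $k=1$, then $J(\omega)\le e$ and we are done. If $k\ge2$, then $\gamma^{k-1}Y(\omega)>1$, so

$$J(\omega)\le e\,\gamma^{k-1}\Pi_{k-1}\,Y(\omega).$$

The sequence $\gamma^j\Pi_j$ is log-convex, because $\kappa_\ell$ is nondecreasing. Its maximum over $0\le j\le L-1$ is therefore attained at an endpoint. At $j=0$ it equals $1$. At $j=L-1$ it is at most $m\gamma^{2L-2}$, by the minimality of $L$. ∎

**Proof of Theorem 5.1.** If $n=0$, then $N<2T$ and the stated bound exceeds $H$. So assume $n\ge1$, and define

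$$\tilde V=\sum_{h<T}\ \sum_{\omega\in\Omega_h}\tilde Q(\omega)\,r^{\rm t}(s_h).$$

On the event of Lemma 5.3, property (4) implies that $\tilde K_h(s,\cdot)$ is the empirical kernel whenever $\hat\mu_h(s)>0$. By induction on $h$, the mass $\hat\mu_h(s)$ then equals the sum of $\tilde Q(\omega)$ over the routes in $\Omega_h$ that end at $s$. So $\hat V=\min(H,\tilde V)$ on this event.

Outside this event, which has probability at most $1/N$, the error is at most $H$. By Lemma 5.4, we also have $|\mathbb E\tilde V-V|\le H\gamma^T\le1/N$. Therefore

$$\mathbb E|\hat V-V|\le\mathbb E|\tilde V-\mathbb E\tilde V|+\frac{H+1}N\le\mathbb E|\tilde V-\mathbb E\tilde V|+w .$$

Fix $h<T$ and split the sum over $\Omega_h$ into two parts. The split is deterministic, since $Y$ does not depend on the data.

*Routes with $Y>\gamma^{-L}$.* By Lemma 5.5 and Markov's inequality, their total probability is at most $\gamma^Lmw=w\Psi$. Their contribution is nonnegative and has mean at most $w\Psi$. Its mean absolute deviation is thus at most $2w\Psi$.

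*Routes with $Y\le\gamma^{-L}$.* Since $0\le r^{\rm t}\le1$, Lemmas 5.4 and 5.5 bound the variance of their contribution by

$$hw\sum_{\omega:\,Y(\omega)\le\gamma^{-L}}Q(\omega)J(\omega)\ \le\ eTw\Big(1+mw+\frac{w\Psi^2}{\gamma^2}\Big)\ \le\ eTw^2\Big(2N+\frac{\Psi^2}{\gamma^2}\Big).$$

Summing both parts over the $T$ values of $h$ gives

$$\mathbb E|\hat V-V|\le\sqrt e\,T^{3/2}w\Big(\sqrt{2N}+\frac\Psi\gamma\Big)+2Tw\Psi+w\le4T^{3/2}w\Big(\sqrt N+\frac\Psi\gamma\Big).$$

Substituting $w=100\,CT\ln N/N$ proves the theorem. ∎

**Proof of Corollary 5.2.** For fixed $\gamma$, both $L$ and $T$ are $O(\ln N)$, uniformly in $\kappa$ and $S$. The first claim thus follows from Theorems 4.1 and 5.1.

For fixed finite $\kappa$, equation (2) turns the rate into

$$N^{-1/2}+\min\{S^\theta/N,\ N^{\theta-1}\}.$$

Setting this equal to $\varepsilon$ and solving for $N$ gives (1). The solution is at most polynomial in $1/\varepsilon$, so the logarithmic factors in $N$ are logarithmic in $1/\varepsilon$. ∎
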